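\documentclass[conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\B}{{\mathcal B}}
\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{The Price of Unknown Thermal Mass in Integrated Optimization and Control of Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how close to its optimal steady state a building can be operated by a controller that knows the steady-state gain $M$ but neither the thermal capacitances nor the wall dynamics. The building is a linear thermal network with a sensor and an actuator in each room. The cost is a quadratic discomfort plus a nonnegative convex function of the inputs. Let $\delta<1$ be the minimum of $\|I-M\Theta\|$ over diagonal $\Theta$. We first give a passivity-based controller that converges for every such building and every controller gain, with steady-state cost at most $1/(1-\delta^2)$ times the optimum. We then prove a converse for two classes: smooth controllers that are locally exponentially stabilizing for all buildings with gain $M$, and causal controllers that settle after load steps and have a disturbance gain bounded uniformly over these buildings. In the worst case over costs and loads, the best such controller loses a factor of at least $1+\delta^2/9$. On $N$ copies of the building with a joint cost, the loss tends to exactly $1/(1-\delta^2)$ as $N\to\infty$. Finally, a two-room example shows that an earlier convergence theorem for this problem fails as stated.
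\end{abstract}

\section{Introduction}

Heating, ventilation, and air-conditioning (HVAC) systems have to balance comfort against energy use under heat loads that are not measured. An attractive way to do so is to run an optimization algorithm in feedback with the building, a method now known as feedback optimization \cite{survey}. Such a controller needs only the steady-state gain from the heat inputs to the room temperatures. It needs no model of the heat stored in walls, floors and furniture, which is hard to identify.

The usual stability guarantees require the controller to be slower than the plant \cite{menta,timescale}. This is a severe restriction in a building, whose slowest modes belong to the unmeasured masses. Hatanaka et al.\ \cite{hatanaka} propose to remove it through passivity. They connect primal-dual dynamics to a thermal network with unmeasured wall states, and state convergence to the exact optimum without any separation of time scales. Yousefi and Simpson-Porco \cite{yousefi} remove the restriction with an estimator, which needs a dynamic model. Bianchi and D\"orfler \cite{bianchi1,bianchi2} give conditions under which the gradient controller converges for all gains. They observe that the conditions can be enforced by regularizing the cost, at some loss of optimality, and they ask for new controllers designed to avoid time-scale separation.

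Giving up some optimality is also the theme of Colombino et al.\ \cite{colombino} and Wang et al.\ \cite{wang}, who replace the steady-state gain in the gradient by an approximation and by its diagonal, respectively. They bound the distance from the resulting equilibrium to the optimum. Each of these works analyzes a particular algorithm. None determines whether a loss of optimality is unavoidable, or how large it must be.

In this paper, we answer these questions for linear thermal networks with quadratic discomfort and nonnegative convex input costs. The answer depends on one number $\delta\in[0,1)$, which measures the thermal coupling between the rooms. We use the worst-case ratio of the achieved steady-state cost to the optimal one, in the spirit of control design with limited model information \cite{farokhi}. A simple controller achieves the ratio $1/(1-\delta^2)$ whatever the thermal masses are. Our main result is that this is the best possible guarantee in terms of $\delta$, among all controllers meeting either of the two robustness requirements in Definition \ref{def:adm}. These controllers may be nonlinear, of any order, and tailored to the cost. The constant is approached on many copies of any given building. For a single building, we determine the excess of the ratio over one up to the factor $9/(1-\delta^2)$. In particular, such controllers can optimize every convex cost exactly only if the rooms do not exchange heat at steady state.

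The paper proceeds as follows. After formulating the problem, we design optimization dynamics with an optimally chosen diagonal sensitivity, prove a matching passivity property of the building, and interconnect the two. This part adapts known tools, namely the variational argument used for the price of anarchy \cite{correa} and diagonal storage functions for positive systems \cite{tanaka,rantzer}. We then prove the converse. Unknown masses impose a sign condition on the steady-state map of the controller, and a Ramsey argument shows that a map with this condition can do no better than a diagonal sensitivity. We close with a counterexample to \cite[Theorem 1]{hatanaka}.

\section{Problem Settings}

\subsection{Preliminary}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, and ${\bf 1}$ for the all-ones vector. Vector inequalities are entrywise, and $\succ$ refers to positive definiteness. A system is passive if the derivative of some nonnegative storage function is at most the inner product of its input and output.

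A square matrix $A$ with nonpositive off-diagonal entries is an \emph{M-matrix} if $Av>0$ for some $v>0$. We use the following facts \cite{berman}. The inverse of an M-matrix is nonnegative and has a positive diagonal. Its transpose, principal submatrices and Schur complements are M-matrices. There is a positive diagonal $D$ with $DA+A^\top D\succ0$. A symmetric matrix with nonpositive off-diagonal entries is an M-matrix if and only if it is positive definite.

\begin{definition}
A map $T:\R^n\to\R^n$ is a \emph{$P_0$-function} \cite{more} if, whenever $d\neq d'$, there is an index $i$ with
\[
d_i\neq d_i',\qquad (d_i-d_i')(T_i(d)-T_i(d'))\geq0 .
\]
\end{definition}
No continuity is assumed. The property is preserved under pointwise limits.

\subsection{System Description}

A \emph{building} with $n$ rooms is a system
\begin{equation}
C\dot x=-Ax+B(u+w),\qquad y=B^\top x,
\label{eq:plant}
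\end{equation}
where $C$ is positive diagonal, $A$ is an M-matrix and $B=[I_n\ 0]^\top$. The output $y$ collects the room temperatures, $u$ is the HVAC input and $w$ is the unmeasured heat load. The other entries of $x$, of which there may be any number, are temperatures of unmeasured masses.

For symmetric $A$, this is the linearized RC model used in \cite{hatanaka}. We measure the room temperatures from their most comfortable values. The resulting offset and a constant ambient term are absorbed into $w$ by shifting the unmeasured temperatures. Nonsymmetric $A$ allows for air flow between zones.

Partition $A$ according to the measured and unmeasured states, and set
\[
Y:=A_{11}-A_{12}A_{22}^{-1}A_{21},\quad M:=Y^{-1}=B^\top A^{-1}B .
\]
Under a constant load $w\equiv d$, the steady states satisfy $Yy=u+d$. The designer knows the M-matrix $Y$ and nothing else about the building. We denote by $\B(Y)$ the set of all buildings with this $Y$.

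\subsection{Optimization Problem}

The optimal steady-state cost is
\begin{equation}
J^*(d):=\min\{\|y\|^2+f(u):\ Yy=u+d\}.
\label{eq:opt}
\end{equation}

\begin{assumption}
\label{ass:f}
The function $f:\R^n\to[0,\infty]$ is convex, lower semicontinuous and not identically $\infty$.
\end{assumption}
Convex input constraints are included by letting $f=\infty$ outside the feasible set.

A controller generates $u$ from $y$. Its \emph{steady-state map} $T$ gives the room temperatures $T(d)$ at which it settles under the load $d$. The corresponding input is $YT(d)-d$, and the corresponding state is $\bar x(d):=A^{-1}BYT(d)$. We consider two ways of requiring that the controller tolerate unknown masses.

\begin{definition}
\label{def:adm}
A controller is \emph{admissible} for $Y$, with steady-state map $T$, if it satisfies at least one of the following.

(R1) It has the form $\dot\xi=\phi(\xi,y)$, $u=\psi(\xi,y)$, with finite-dimensional $\xi$ and $C^1$ maps $\phi,\psi$. The map $T$ and some map $\bar\xi$ are continuous. For every building in $\B(Y)$ and every $w\equiv d$, the point $(\bar x(d),\bar\xi(d))$ is a locally exponentially stable equilibrium.

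(R2) For each $d$, the controller has an initialization, which defines a causal operator from $y$ to $u$, and there are constants $\gamma,\beta$ with the following property. For every building in $\B(Y)$ with $x(0)=\bar x(d)$ and every continuous $w$, the loop has a solution on $[0,\infty)$. Every such solution satisfies
\begin{equation}
\int_0^t\|y-T(d)\|^2\leq\gamma^2\int_0^t\|w-d\|^2+\beta
\label{eq:gain}
\end{equation}
for all $t\geq 0$, and $y(t)\to T(d')$ if $w$ is a constant $d'$.
\end{definition}

Multiplying $C$ by a constant is equivalent to changing the speed of the controller, so neither requirement allows reliance on time-scale separation. Requirement (R1) is local and needs no uniformity over the buildings. Requirement (R2) needs uniformity but no smoothness, so it applies also to switching, predictive and adaptive controllers.

\begin{definition}
A controller has \emph{ratio} $\rho$ for $f$ if
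\begin{equation}
\|T(d)\|^2+f(YT(d)-d)\leq\rho J^*(d)\quad\forall d\in\R^n .
\label{eq:ratio}
\end{equation}
The \emph{price} $\rho^*(Y)$ is the infimum of the numbers $\rho$ such that, for every $f$ satisfying Assumption \ref{ass:f}, some admissible controller has ratio $\rho$ for $f$.
\end{definition}

Clearly $\rho^*(Y)\geq1$. Our objective is to express the price through the \emph{coupling index}
\begin{equation}
\delta=\delta(Y):=\min_{\Theta\ {\rm diagonal}}\|I-M\Theta\| .
\label{eq:delta}
\end{equation}
This is the value of a semidefinite program, and it vanishes if and only if $Y$ is diagonal.

\section{Optimization Dynamics}

\subsection{Design}

Fix a minimizer $\Theta$ of (\ref{eq:delta}).

\begin{lemma}
\label{lem:K}
We have $\delta<1$, and $\Theta$ has a positive diagonal. Let $K:=\Theta^{-1}$. For any $y\in\R^n$ and $a:=Y^\top Ky$,
\begin{equation}
2a^\top y\geq\|y\|^2+(1-\delta^2)\|a\|^2\geq\frac{2\|y\|^2}{1+\delta}.
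\label{eq:sector}
\end{equation}
\end{lemma}

\begin{proof}
Take a positive diagonal $D$ with $DY+Y^\top D\succ0$. Then $MD^{-1}=(DY)^{-1}$ has a positive definite symmetric part, so $\|I-\epsilon MD^{-1}\|<1$ for small $\epsilon>0$. Hence $\delta<1$. The inequality $|1-M_{ii}\Theta_{ii}|\leq\delta$ gives $\Theta_{ii}>0$.

Since $y=\Theta M^\top a$, we have $\|a-y\|\leq\delta\|a\|$. Squaring gives the first inequality in (\ref{eq:sector}). The second follows from $\|y\|\leq(1+\delta)\|a\|$.
\end{proof}

With an arbitrary gain $\alpha>0$, we take the dynamics
\begin{equation}
\dot u\in-\alpha\{\partial f(u)+2Ky\}.
\label{eq:ctrl}
\end{equation}
The usual gradient controller for (\ref{eq:opt}) has $M^\top$ in place of $K$, and that of \cite{wang} has the diagonal of $M$. If $f$ is a sum of functions of the individual inputs, then (\ref{eq:ctrl}) is fully decentralized.

\subsection{Steady-State Cost and Passivity}

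By (\ref{eq:sector}) with $y=Mu$, the symmetric part of $KM$ is positive definite. The operator $\partial f+2KM$ is therefore maximal and strongly monotone. Hence
\begin{equation}
-2K\bar y\in\partial f(\bar u),\qquad \bar y=M(\bar u+d)
\label{eq:equil}
\end{equation}
has a unique solution, which depends continuously on $d$. Put $\bar x:=A^{-1}B(\bar u+d)$. Tildes denote deviations from this equilibrium, and $\tilde w:=w-d$.

\begin{lemma}
\label{lem:opt}
Under Assumption \ref{ass:f}, every pair $(y',u')$ with $Yy'=u'+d$ satisfies
\begin{equation}
\|\bar y\|^2+f(\bar u)\leq\frac{\|y'\|^2}{1-\delta^2}+f(u').
\label{eq:cost}
\end{equation}
Moreover, (\ref{eq:ctrl}) is passive from $-K\tilde y$ to $\tilde u$, with storage function $S_{\rm o}:=\|\tilde u\|^2/(4\alpha)$.
\end{lemma}

\begin{proof}
Let $a:=Y^\top K\bar y$. Since $u'-\bar u=Y(y'-\bar y)$, the subgradient inequality and (\ref{eq:sector}) give
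\begin{align*}
f(\bar u)-f(u')&\leq2a^\top y'-2a^\top\bar y\\
&\leq2a^\top y'-(1-\delta^2)\|a\|^2-\|\bar y\|^2\\
&\leq\|y'\|^2/(1-\delta^2)-\|\bar y\|^2 .
\end{align*}
Monotonicity of $\partial f$ and (\ref{eq:equil}) give $\dot S_{\rm o}\leq-\tilde u^\top K\tilde y$ almost everywhere.
\end{proof}

\section{Physical Dynamics}

The weight $K$ was computed from $Y$ alone. Because it is diagonal, it makes every building in $\B(Y)$ passive.

\begin{lemma}
\label{lem:phys}
Take a building in $\B(Y)$ and $0<\epsilon<1/(1+\delta)$. There is a positive diagonal $P={\rm diag}(K,\Psi)$ with
\[
W:=PA+A^\top P-2\epsilon BB^\top\succ0 .
\]
Consequently, $S_{\rm p}:=\frac12\tilde x^\top PC\tilde x$ satisfies
\begin{equation}
\dot S_{\rm p}=-\tfrac12\tilde x^\top W\tilde x-\epsilon\|\tilde y\|^2+\tilde y^\top K(\tilde u+\tilde w).
\label{eq:Sp}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $W_0:=KY+Y^\top K-2\epsilon I$ is positive definite by (\ref{eq:sector}). This settles the case without unmeasured states. In general, $W_0$ has nonpositive off-diagonal entries, so $W_0v>0$ for some $v>0$. For $\eta>0$, the vectors
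\[
r:=A_{22}^{-1}(\eta{\bf 1}-A_{21}v),\quad
l:=A_{22}^{-\top}(\eta{\bf 1}-A_{12}^\top Kv)
\]
are positive. Let $\Psi_{ii}:=l_i/r_i$. Then
\[
W\begin{bmatrix}v\\ r\end{bmatrix}=
\begin{bmatrix}W_0v+\eta(KA_{12}A_{22}^{-1}+A_{21}^\top A_{22}^{-\top}){\bf 1}\\ \eta(\Psi+I){\bf 1}\end{bmatrix},
\]
which is positive for small $\eta$. Thus $W$ is a symmetric M-matrix, and $W\succ0$. Equation (\ref{eq:Sp}) follows from (\ref{eq:plant}) and $PB=BK$.
\end{proof}

\section{Interconnection of Optimization and Physical Dynamics}

The two passivity properties yield the achievability result.

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{ass:f} hold, and connect (\ref{eq:ctrl}), with any $\alpha>0$, to any building in $\B(Y)$. For continuous $w$ and $f(u(0))<\infty$, there is a unique solution on $[0,\infty)$, and the following hold.

(i) If $w\equiv d$, then $(x,u)\to(\bar x,\bar u)$.

(ii) If $(x(0),u(0))=(\bar x,\bar u)$, then for all $t\geq0$,
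\[
\int_0^t\|y-\bar y\|^2\leq(1+\delta)^2\int_0^t\|K(w-d)\|^2 .
\]

(iii) The controller has ratio $1/(1-\delta^2)$ and satisfies (R2). It also satisfies (R1) if $f$ is finite and $C^2$.
\end{theorem}

\begin{proof}
The loop is governed by the operator
\[
(x,u)\mapsto\big(C^{-1}(Ax-Bu),\ 2\alpha KB^\top x+\alpha\partial f(u)\big).
\]
In the inner product with weight ${\rm diag}(PC,I/(2\alpha))$, its linear part has the quadratic form $x^\top PAx\geq0$. The operator is therefore maximal monotone. In finite dimension, this gives a unique locally absolutely continuous solution, and the flow is nonexpansive for constant $w$ \cite[Ch.~III]{brezis}.

By Lemmas \ref{lem:opt} and \ref{lem:phys}, $S:=S_{\rm o}+S_{\rm p}$ satisfies
\begin{equation}
\dot S\leq-\tfrac12\tilde x^\top W\tilde x-\epsilon\|\tilde y\|^2+\tilde y^\top K\tilde w .
\label{eq:S}
\end{equation}
Let $\tilde w=0$. Then $\tilde x$ is square integrable, and $(x,u)$ is uniformly continuous by nonexpansiveness. Barbalat's lemma gives first $\tilde x\to0$ and then $\dot x\to0$. Hence $B\tilde u=C\dot x+A\tilde x\to0$, which proves (i).

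For (ii), integrate (\ref{eq:S}) from $S(0)=0$, apply the Cauchy--Schwarz inequality, and let $\epsilon\uparrow1/(1+\delta)$.

The ratio follows from (\ref{eq:cost}) and $f\geq0$, and (R2) follows from (i) and (ii). If $f$ is $C^2$, the linearized loop is the loop for the cost $\frac12u^\top\nabla^2f(\bar u)u$ with $d=0$. All its solutions tend to zero by (i), so its matrix is Hurwitz. This proves (R1).
\end{proof}

\section{Limits of Admissible Controllers}

\subsection{Constraints on the Steady-State Map}

We now turn to arbitrary admissible controllers. The dynamics enter the converse only through the next lemma. It is a closed-loop relative of the classical sign condition on the principal minors of D-stable matrices \cite{quirk}.

\begin{lemma}
\label{lem:P0}
The steady-state map of an admissible controller is a $P_0$-function.
\end{lemma}

\begin{proof}
See Appendix \ref{app:P0}.
\end{proof}

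For instance, raising the load of one room cannot lower the steady-state temperature of that room. The optimum need not behave in this way when the rooms share resources.

To exploit this, we impose $L$ shared constraints $Z^\top u\geq0$ and test the controller with $L$ loads, each of which makes one constraint active. In the next lemma, $a^k$ is the optimal temperature vector in test $k$, and $y^k$ is a limit of the controller's responses.

\begin{lemma}
\label{lem:sign}
Suppose $\rho^*(Y)<\rho$. Let $Z=[z^1\cdots z^L]\in\R^{n\times L}$ have rank $L$, and let $a^k:=Y^\top z^k$. There are $y^1,\dots,y^L\in\R^n$ such that
\begin{equation}
(a^k)^\top y^k\geq\|a^k\|^2,\qquad\|y^k\|^2\leq\rho\|a^k\|^2
\label{eq:test}
\end{equation}
for all $k$, and the following hold.

(i) If $L=1$, then $z^1_iy^1_i\geq0$ for all $i$.

(ii) Say that $\zeta\in\R^L$ is \emph{split} by $(k,l)$ if two rows $i,j$ of $Z$ equal $\zeta^\top$ and satisfy $y_i^k>y_i^l$ and $y_j^k<y_j^l$. For each $k\neq l$, the vectors split by $(k,l)$ lie in a proper subspace of $\R^L$.
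\end{lemma}

\begin{proof}
See Appendix \ref{app:sign}.
\end{proof}

Property (ii) says that rooms entering the constraints in the same way must, apart from exceptional rows, warm up and cool down together. This holds even if their neighbors are in quite different situations, whereas the optimum $Y^\top z^k$ does depend on the neighbors.

\subsection{Worst-Case Costs}

We choose $Z$ so that this conflict is as expensive as possible. For a random vector $g$, write $\|g\|_2:=(\E\|g\|^2)^{1/2}$.

\begin{lemma}
\label{lem:dist}
Let $1\leq\rho<1/(1-\delta^2)$. There are $b,\omega>0$ such that, for every $\epsilon>0$, some random vector $g\in\R^n$ has the following properties. It takes finitely many values, with rational probabilities. No entry $g_i$ takes any single value with probability above $\epsilon$. With $a:=Y^\top g$ and $m_i:=\E[a_i\,|\,g_i]$, we have $|a_i|\leq b$ for all $i$, and
\begin{equation}
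\|m\|_2+\omega\leq\|a\|_2/\sqrt\rho .
\label{eq:gap}
\end{equation}
\end{lemma}

We also need an elementary form of the known fact that monotone sequences correlate little with noise; see \cite{amelunxen} for the Gaussian case.

\begin{lemma}
\label{lem:mono}
Let $r\in\R^L$ have independent entries with mean zero and $|r_k|\leq c$. Then
\[
\mu(r):=\max\{r^\top y:\ \|y\|\leq1,\ y_1\leq\dots\leq y_L\}
\]
satisfies $\E\mu(r)^2\leq5c^2\sqrt L\,(1+\log L)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prob}. We can now state the main result. The matrix $I_N\otimes Y$ describes $N$ copies of the building, operated under one joint cost.

\begin{theorem}
\label{thm:main}
For every M-matrix $Y$, with $\delta=\delta(Y)$,
\begin{gather}
1+\frac{\delta^2}{(2+\delta)^2}\leq\rho^*(Y)\leq\frac1{1-\delta^2},
\label{eq:single}\\
\lim_{N\to\infty}\rho^*(I_N\otimes Y)=\frac1{1-\delta^2}.
\label{eq:limit}
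\end{gather}
Both statements remain true if the price is defined using only finite, $C^2$, strongly convex costs $f\geq0$. They also remain true if it is defined using only positive definite quadratic forms $f$ and controllers satisfying (R1).
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $\delta(I_N\otimes Y)\leq\delta(Y)$. Appendix \ref{app:sign} proves Lemma \ref{lem:sign} for all three definitions of the price, so the lower bounds can be treated together.

\emph{Lower bound in (\ref{eq:single}).}
Let $\rho>\rho^*(Y)$ and $\tau:=\sqrt{\rho-1}$. We must show $\tau\geq\delta/(2+\delta)$, and may assume $\tau<1$.

Take $z\neq0$ and $a:=Y^\top z$. Write $a=a_-+a_+$, where $a_-$ retains the entries with $a_iz_i<0$. Lemma \ref{lem:sign} with $L=1$ gives a vector $y$ with $a_-^\top y\leq0$ and
\[
\|a\|^2\leq a_+^\top y\leq\sqrt\rho\,\|a_+\|\,\|a\| .
\]
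Therefore $\|a_-\|\leq\tau\|a_+\|$.

Let $\Pi$ be a coordinate projection and $\Pi':=I-\Pi$. For $v$ with $\Pi v\neq0$, take $z=\Pi v-s\Pi'Y^\top\Pi v$. For small $s>0$, every index in the support of $\Pi'Y^\top\Pi v$ has $a_iz_i<0$. Letting $s\downarrow0$ yields
\[
\|\Pi'Y^\top\Pi v\|\leq\tau\|\Pi Y^\top\Pi v\|,
\]
which is trivially true also when $\Pi v=0$. The same holds with $\Pi$ and $\Pi'$ exchanged. Adding the squares, we find that $X:=\Pi'Y^\top\Pi+\Pi Y^\top\Pi'$ satisfies $\|Xv\|\leq\tau\|(Y^\top-X)v\|$. Hence
\[
\|Xv\|\leq\frac{\tau}{1-\tau}\|Y^\top v\| .
\]
The average of $X$ over the $2^n$ coordinate projections is $(Y^\top-\Delta)/2$, where $\Delta$ is the diagonal part of $Y$. Thus
\[
\delta\leq\|I-M\Delta\|=\|(Y^\top-\Delta)Y^{-\top}\|\leq\frac{2\tau}{1-\tau},
\]
which is the required inequality.

\emph{Lower bound in (\ref{eq:limit}).}
We may assume $\delta>0$. Fix $1\leq\rho<1/(1-\delta^2)$ and take $b,\omega$ from Lemma \ref{lem:dist}. Choose $L\geq2$ so large that
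\begin{equation}
4nb^2\big\{5\sqrt L\,(1+\log L)+1\big\}<\omega^2L .
\label{eq:L}
\end{equation}
Take $g$ from Lemma \ref{lem:dist} with $\epsilon=L^{-3}$, and let $g^1,\dots,g^L$ be independent copies of it. As the probabilities are rational, we can realize these vectors on a space of $N_0$ equally likely outcomes.

For $N\geq N_0$, define $z^k\in\R^{Nn}$ as follows. Its $j$-th block is the value of $g^k$ at the $j$-th outcome if $j\leq N_0$, and is zero otherwise. We identify the first $N_0$ buildings with the outcomes. The row of $Z$ for room $i$ is then the random vector
\[
\zeta_i=(g^1_i,\dots,g^L_i).
\]
Conditioning on all but one suitable entry shows that $\zeta_i$ lies in any given proper subspace with probability at most $\epsilon$. In particular, $Z$ has rank $L$.

Suppose $\rho^*(I_N\otimes Y)<\rho$, and apply Lemma \ref{lem:sign} to $I_N\otimes Y$. Regard the first $N_0$ blocks of $y^k$ and $a^k$ as random vectors in $\R^n$, so that $a^k=Y^\top g^k$. The remaining blocks of $a^k$ vanish. Summing (\ref{eq:test}) over $k$ therefore gives
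\begin{equation}
L\|a\|_2^2\leq\sum_k\E(a^k)^\top y^k,\quad
\sum_k\|y^k\|_2^2\leq\rho L\|a\|_2^2 .
\label{eq:sum}
\end{equation}
Write $a^k_i=m^k_i+r^k_i$, where $m^k_i:=\E[a^k_i\,|\,g^k_i]$. Conditionally on $\zeta_i$, the variables $r^1_i,\dots,r^L_i$ are independent, have mean zero, and are bounded by $2b$.

Call $\zeta$ \emph{good} if no pair $(k,l)$ splits it. By Lemma \ref{lem:sign}(ii), $\zeta_i$ fails to be good with probability at most $L^2\epsilon=1/L$. If $\zeta$ is good, the restrictions of $y^1,\dots,y^L$ to the rooms with row $\zeta$ are pairwise comparable in the entrywise order. So there is an ordering of the tests, depending only on $\zeta$, along which the temperature of each of these rooms is nondecreasing.

When $\zeta_i$ is good, let $\mu_i$ be the value of $\mu$ at $(r^k_i)_k$ arranged in this ordering. Otherwise let $\mu_i:=2b\sqrt L$. In both cases,
\[
\sum_kr^k_iy^k_i\leq\mu_i\Big(\sum_k(y^k_i)^2\Big)^{1/2}.
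\]
Lemma \ref{lem:mono}, applied conditionally on $\zeta_i$, and (\ref{eq:L}) give $\sum_i\E\mu_i^2<\omega^2L$. By (\ref{eq:sum}) and the Cauchy--Schwarz inequality,
\[
L\|a\|_2^2<\big(\sqrt L\,\|m\|_2+\sqrt L\,\omega\big)\sqrt{\rho L}\,\|a\|_2 .
\]
This contradicts (\ref{eq:gap}). Hence $\rho^*(I_N\otimes Y)\geq\rho$ for all $N\geq N_0$, which proves (\ref{eq:limit}).
\end{proof}

\begin{corollary}
\label{cor:main}
(i) $\rho^*(Y)=1$ if and only if $Y$ is diagonal.

(ii) For $0\leq\delta_0<1$, the supremum of $\rho^*(Y)$ over M-matrices of all sizes with $\delta(Y)\leq\delta_0$ is $1/(1-\delta_0^2)$.

(iii) For $c\geq1$, the supremum over symmetric M-matrices of all sizes with condition number at most $c$ is the Kantorovich constant $(c+1)^2/(4c)$.
\end{corollary}

\begin{proof}
Item (i) follows from (\ref{eq:single}). Let $Y_0$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $-\delta_0$. By symmetry and convexity, a scalar $\Theta$ is optimal in (\ref{eq:delta}), and so $\delta(Y_0)=\delta_0$. Now (\ref{eq:single}) and (\ref{eq:limit}) give (ii).

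For (iii), put $\delta_0=(c-1)/(c+1)$. A scalar $\Theta$ shows that $\delta(Y)\leq\delta_0$, and $I_N\otimes Y_0$ has condition number $c$.
\end{proof}

The converse uses only a small part of $\B(Y)$. One may fix any building, with its walls completely known. Under (R1), it is enough that the room capacitances can be increased. Under (R2), it is enough that one unmeasured mass can be attached to each room. Both changes preserve the symmetry of $A$.

It does matter that these masses are not bounded in advance. For a fixed building, a sufficiently slow gradient controller reaches the exact optimum under standard assumptions \cite{menta,timescale}. The theorem also does not exclude exact convergence by a controller that keeps slowing down or learns the time constants. It shows that, on the worst-case costs, such a controller satisfies neither (R1) nor (R2).

\section{Example}

Consider two rooms with
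\[
Y=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad f(u)=\tfrac12(u_1+3u_2)^2 .
\]
Here $\delta=1/2$ and $K=\frac23I$. The controller (\ref{eq:ctrl}) thus has ratio $4/3$ for every cost satisfying Assumption \ref{ass:f}, and this is asymptotically optimal on many copies of the building.

For the present $f$, the optimal temperatures are
\[
y^*(d)=\frac{d_1+3d_2}{28}\begin{bmatrix}-1\\5\end{bmatrix}.
\]
Since $y_1^*$ decreases with $d_1$, Lemma \ref{lem:P0} shows that no admissible controller is exact.

The same data give a counterexample to \cite[Theorem 1]{hatanaka}, as stated in the arXiv version. Let both room capacitances be one. Attach an unmeasured mass to each room through the conductance $30$, with time constant $\tau$ in room 1 and time constant $1$ in room 2. Then $A_{11}=Y+30I$, so the hypothesis $MA_{11}+A_{11}M\succ0$ of that theorem holds. Its condition on the feedforward gain $\kappa$ holds for $0<\kappa<31$. Take zero loads, ambient terms and set points, the constant constraint function $-1$, and a zero initial multiplier.

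Let $Q:=\nabla^2f$, let $z$ be the primal variable of the controller in \cite{hatanaka}, and let $e$ be its reference minus $y$. After its algebraic loop is solved, that controller reads
\begin{gather*}
\dot z=-\alpha\{Qz+M(y+e)\},\qquad\dot\xi=k_{\rm I}e,\\
(k_{\rm P}+2\kappa)e=z-\kappa y-\xi,\qquad u=z-\kappa e .
\end{gather*}
For $s>0$, set $E:=s/((k_{\rm P}+2\kappa)s+k_{\rm I})$ and
\[
Y_s:=Y+sI+30\,{\rm diag}\Big(\frac{\tau s}{1+\tau s},\frac{s}{1+s}\Big).
\]
The loop has a nonzero solution proportional to $\exp(st)$ whenever
\[
\det\begin{bmatrix}(s/\alpha)I+Q+EM&(1-\kappa E)M\\-(1-\kappa E)I&Y_s-\kappa^2EI\end{bmatrix}=0,
\]
where the matrix acts on $(z,y)$. The determinant is positive for large $s$. At $s=\tau^{-1/2}$, it converges as $\tau\to\infty$ to
\[
\det\big(Q(Y+30e_1e_1^\top)+M\big)=\frac19\det\begin{bmatrix}89&16\\262&47\end{bmatrix}=-1 .
\]
Hence, for any positive gains $\alpha,k_{\rm P},k_{\rm I},\kappa$, there is a positive root once $\tau$ is large. The corresponding solution has $y\neq0$, since otherwise $1-\kappa E>0$ would force $z=0$. The room temperatures therefore diverge. By continuity, the example survives a small leakage from the masses to the ambient.

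The gap in \cite{hatanaka} is in its second appendix. There, a Riccati inequality of $H_\infty$ type is taken to be solvable on the basis of stabilizability and detectability, which do not suffice. That step asserts passivity of the building with the weight $M$. Lemma \ref{lem:phys} shows that the idea does work with the diagonal weight $K$.

\section{Conclusion}

For linear thermal networks with quadratic discomfort and nonnegative convex input costs, we determined the sharp worst-case price of unknown thermal mass in terms of the coupling index. A passive interconnection with a diagonal sensitivity attains the ratio $1/(1-\delta^2)$, and no controller satisfying (R1) or (R2) has a better guarantee in terms of $\delta$. Two questions remain open. One is the exact price of a single given building, which we have only located in the interval (\ref{eq:single}). The other is the price for costs that are separable across rooms, since our lower bounds use shared resources.

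\appendices

\section{Proof of Lemma \ref{lem:P0}}
\label{app:P0}

It suffices to prove that $F_\Gamma(d):=d+\Gamma T(d)$ is injective for every nonnegative diagonal $\Gamma$. Indeed, suppose a pair $d\neq d'$ violates the $P_0$ property. Set
\[
\Gamma_{ii}:=-\frac{d_i-d_i'}{T_i(d)-T_i(d')}>0
\]
where $d_i\neq d_i'$, and $\Gamma_{ii}:=0$ elsewhere. Then $F_\Gamma(d)=F_\Gamma(d')$.

Fix any building in $\B(Y)$.

\emph{Case (R1).}
Fix $d$, and let $H(s)$ be the transfer function from $w$ to $y$ of the loop linearized at its equilibrium. The linearization is Hurwitz. By the implicit function theorem, $T$ is $C^1$ and $T'(d)=H(0)$. Moreover, $sH(s)\to C_1^{-1}$ as $s\to\infty$, where $C_1$ contains the room capacitances.

For $\sigma>0$, replace $C_1$ by $C_1+\Gamma/\sigma$. The new building is in $\B(Y)$, and its linearized loop is the old one with the feedback $w=-\Gamma\dot y/\sigma$. Every positive zero of
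\[
p(s):=\det\big(I+(s/\sigma)\Gamma H(s)\big)
\]
is thus an eigenvalue of the new loop. By (R1) there is none. Since $p(s)\to\det(I+\Gamma C_1^{-1}/\sigma)>0$ as $s\to\infty$, we get $p(\sigma)>0$. Letting $\sigma\downarrow0$ yields
\[
\det(I+\Gamma T'(d))\geq0
\]
for every nonnegative diagonal $\Gamma$.

This determinant is a polynomial in the $\Gamma_{ii}$, affine in each, with constant term one. Giving a subset of the variables a common large value, and setting the others to zero, shows that every coefficient is nonnegative. The determinant is therefore at least one. Each principal minor of $F_\Gamma'(d)=I+\Gamma T'(d)$ is such a determinant, with some $\Gamma_{ii}$ set to zero.

By the Gale--Nikaido theorem \cite{gale}, a differentiable map on $\R^n$ is injective if all principal minors of its Jacobian are everywhere positive. So $F_\Gamma$ is injective.

\emph{Case (R2).}
Fix $d,d'$ and a positive diagonal $\Gamma$. Initialize the controller for $d$, and let $(x,u)$ be a solution with $x(0)=\bar x(d)$ and $w\equiv d'$. Then $y\to T(d')$.

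For $\tau>0$, consider the enlarged building
\begin{align*}
C\dot x&=-Ax-B\Gamma(y-\theta)+B(u+w),\\
\tau\Gamma\dot\theta&=\Gamma(y-\theta).
\end{align*}
Its conductance matrix is an M-matrix: if $v>0$ and $Av>0$, it maps $(v,B^\top v+\eta{\bf 1})$ to a positive vector for small $\eta>0$. Since $\theta=y$ at steady state, the building belongs to $\B(Y)$.

Let $\theta$ solve the second equation with $\theta(0)=T(d)$, and choose $w:=d'+\Gamma(y-\theta)$. The same $(x,u)$ then solves the enlarged loop, so (\ref{eq:gain}) applies. As $\tau\to\infty$, $\theta\to T(d)$ uniformly on bounded intervals. Hence
\[
\int_0^t\|y-T(d)\|^2\leq\gamma^2\int_0^t\|d'-d+\Gamma(y-T(d))\|^2+\beta .
\]
Dividing by $t$ and letting $t\to\infty$ gives
\[
\|T(d')-T(d)\|^2\leq\gamma^2\|F_\Gamma(d')-F_\Gamma(d)\|^2 .
\]
By continuity in $\Gamma$, this holds for all nonnegative diagonal $\Gamma$. If $F_\Gamma(d')=F_\Gamma(d)$, it follows that $T(d')=T(d)$, and then $d'=d$. So $F_\Gamma$ is injective.

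\section{Proof of Lemma \ref{lem:sign}}
\label{app:sign}

We use the finite form of Gallai's theorem \cite{graham}. Let $\Lambda$ be a group isomorphic to $\mathbb Z^r$, let $F\subset\Lambda$ be finite, and let $q\geq1$. There are a finite set $E\subset\Lambda$ and an integer $\tau$ such that every coloring of $\Lambda$ with $q$ colors is constant on $v+tF$ for some $v\in E$ and $t\in\{1,\dots,\tau\}$.

The usual product argument extends this as follows, where $\mathbb N=\{1,2,\dots\}$.

\begin{lemma}
\label{lem:ramsey}
Let $0\in F$, and let $\chi^1,\dots,\chi^L$ be colorings of $\Lambda\times\mathbb N$ with $q$ colors. There are $v\in\Lambda$ and $t_1,\dots,t_L\in\mathbb N$ such that
\[
\chi^k(v+t_ls,t_k)=\chi^k(v,t_k)\quad\forall s\in F,\ \forall k\neq l .
\]
\end{lemma}

\begin{proof}
For $l=1,\dots,L$ in turn, put $U_l:=E_1+\dots+E_{l-1}$, with $U_1:=\{0\}$. Let $(E_l,\tau_l)$ be given by Gallai's theorem for $q^{|U_l|(L+\tau_1+\dots+\tau_{l-1})}$ colors.

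Now choose $(v_l,t_l)$ for $l=L,\dots,1$ in turn. Color $v'\in\Lambda$ by the list of all values
\[
\chi^k(v''+v'+v_{l+1}+\dots+v_L,\ t),
\]
where $v''\in U_l$, and either $k<l$ and $t\leq\tau_k$, or $k>l$ and $t=t_k$. This coloring is constant on $v_l+t_lF$ for some $v_l\in E_l$ and $t_l\leq\tau_l$.

The point $v:=v_1+\dots+v_L$ has the required property, because $v_1+\dots+v_{l-1}\in U_l$ and $t_k\leq\tau_k$.
\end{proof}

\emph{Step 1: a limiting steady-state map.}
For $j\in\mathbb N$, the cost
\[
f_j(u):=j\sum_k\max\{0,-(z^k)^\top u\}^3+\|u\|^2/j
\]
is $C^2$ and strongly convex. Let $T_j$ be the steady-state map of an admissible controller with ratio $\rho$ for $f_j$. Whenever $Z^\top Yy\geq Z^\top d$, (\ref{eq:ratio}) gives
\[
\|T_j(d)\|^2+f_j(YT_j(d)-d)\leq\rho\|y\|^2+\frac\rho j\|Yy-d\|^2 .
\]
The choice $y=Md$ shows that the left-hand side is bounded in $j$ for each $d$. By Tychonoff's theorem, a subnet of $(T_j)$ converges pointwise to a map $T$. It is a $P_0$-function by Lemma \ref{lem:P0}, and
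\begin{gather}
Z^\top YT(d)\geq Z^\top d,
\label{eq:feas}\\
\|T(d)\|^2\leq\rho\|y\|^2\quad\text{whenever }Z^\top Yy\geq Z^\top d .
\label{eq:near}
\end{gather}

\emph{Step 2: the case $L=1$.}
We drop the superscripts. Let $d:=Ya$ and $y:=T(d)$. Then (\ref{eq:feas}) and (\ref{eq:near}) give (\ref{eq:test}). If $z_i\neq0$, the load $d':=d-(\|a\|^2/z_i)e_i$ satisfies $z^\top d'=0$, so $T(d')=0$ by (\ref{eq:near}). The $P_0$ property for $d,d'$ gives $z_iy_i\geq0$.

\emph{Step 3: test loads for $L\geq2$.}
Choose $G$ with $Z^\top G=I$. Let $c_k:=\|a^k\|^2$ and $h^k:=t_0({\bf 1}-e_k)\in\R^L$, where $t_0>0$ is so large that $Z^\top Ya^k\geq c-h^k$ for all $k$. This is possible because the $k$-th entries of the two sides are equal. For $v\in\ker Z^\top$ and $t\in\mathbb N$, define
\[
d^k(v,t):=G(c-th^k)+v .
\]
By (\ref{eq:feas}), and by (\ref{eq:near}) with $y=a^k$, every vector $T(d^k(v,t))$ satisfies (\ref{eq:test}) in the role of $y^k$. In particular, all these vectors lie in one bounded set. Given $\eta>0$, divide this set into finitely many cells of diameter at most $\eta$. Let $\chi^k(v,t)$ be the cell containing $T(d^k(v,t))$.

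Call $\sigma\in\{-1,0,1\}^n$ \emph{full} if $Z^\top$ maps the set of vectors with sign pattern $\sigma$ onto $\R^L$. For each full $\sigma$ and each $k$, fix vectors $p^\pm_{\sigma,k}$ with sign pattern $\sigma$ and $Z^\top p^\pm_{\sigma,k}=\pm h^k$. Let $F$ consist of zero and all the vectors
\[
s^+_{\sigma,k}:=p^+_{\sigma,k}-Gh^k,\qquad s^-_{\sigma,k}:=-p^-_{\sigma,k}-Gh^k .
\]
This is a finite subset of $\ker Z^\top$. The group $\Lambda$ that it generates is torsion free, and hence isomorphic to some $\mathbb Z^r$. Take $v,t_1,\dots,t_L$ from Lemma \ref{lem:ramsey}, and put
\[
y^k:=T(d^k(v,t_k)).
\]

\emph{Step 4: split vectors.}
Suppose that some pair $k\neq l$ splits $L$ linearly independent vectors, with $|y^k_i-y^l_i|>2\eta$ at each of the $2L$ rooms involved. Let $\sigma_i:=-{\rm sign}(y^k_i-y^l_i)$ at these rooms, and $\sigma_i:=0$ elsewhere. Each of the $L$ vectors occurs as a row of $Z$ once with $\sigma_i=1$ and once with $\sigma_i=-1$. Hence $\sigma$ is full. Consider the loads
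\[
d:=d^k(v+t_ls^+_{\sigma,l},\,t_k),\quad d':=d^l(v+t_ks^-_{\sigma,k},\,t_l).
\]
The terms containing $G$ cancel in their difference, which leaves
\[
d-d'=t_lp^+_{\sigma,l}+t_kp^-_{\sigma,k}.
\]
This vector has sign pattern $\sigma$. By Lemma \ref{lem:ramsey}, $\|T(d)-y^k\|\leq\eta$ and $\|T(d')-y^l\|\leq\eta$. Thus $T_i(d)-T_i(d')$ has sign $-\sigma_i$ wherever $\sigma_i\neq0$. This contradicts the $P_0$ property.

Finally, let $\eta\to0$ along a sequence for which all $y^k$ converge. The limits satisfy (\ref{eq:test}). If they violated (ii), the situation just excluded would occur for small $\eta$. This proves the lemma, using only $C^2$ strongly convex costs.

\emph{Step 5: quadratic costs under (R1).}
For the last variant in Theorem \ref{thm:main}, use instead $f_j(u):=j\|Z^\top u\|^2+\|u\|^2/j$. Now $T_j$ is $C^1$ by Appendix \ref{app:P0}, and $T_j(0)=0$ by (\ref{eq:ratio}). The linear map $T_j'(0)$ is the limit of $d\mapsto T_j(sd)/s$ as $s\downarrow0$. It is therefore a $P_0$-function, and it satisfies (\ref{eq:ratio}) by homogeneity.

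As in Step 1, a subsequence of these maps converges to a linear $P_0$-function $T$. It satisfies $Z^\top YT=Z^\top$, and $\|Td\|^2\leq\rho\|y\|^2$ whenever $Z^\top Yy=Z^\top d$. In particular, $T$ vanishes on $\ker Z^\top$.

The vectors $y^k:=TYa^k$ satisfy (\ref{eq:test}), and (i) follows as in Step 2. If (ii) fails, define the full pattern $\sigma$ as in Step 4. Choose $p$ with sign pattern $\sigma$ and $Z^\top p=Z^\top Y(a^k-a^l)$. Then $Tp=y^k-y^l$, and the pair $p,0$ violates the $P_0$ property. This contradiction proves (ii).

\section{Proofs of Lemmas \ref{lem:dist} and \ref{lem:mono}}
\label{app:prob}

\emph{Proof of Lemma \ref{lem:dist}.}
For diagonal $\Theta$, let
\[
X(\Theta):=(Y-\Theta)(Y^\top-\Theta)-\delta^2YY^\top .
\]
If $X(\Theta)\prec0$, then $\|I-\Theta M^\top\|<\delta$, contrary to (\ref{eq:delta}). The set of symmetric matrices $X$ with $X\succeq X(\Theta)$ for some diagonal $\Theta$ is convex, and it thus misses the open cone of negative definite matrices. Separating the two gives a nonzero $\Sigma\succeq0$ with ${\rm tr}(\Sigma X(\Theta))\geq0$ for every diagonal $\Theta$.

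Let $g$ be centered Gaussian with covariance $\Sigma$. Then $\|a-\Theta g\|_2\geq\delta\|a\|_2$ for every diagonal $\Theta$. Gaussian conditional expectations are linear, so $m=\Theta g$ for one such $\Theta$. Consequently,
\[
\|m\|_2^2=\|a\|_2^2-\|a-m\|_2^2\leq(1-\delta^2)\|a\|_2^2<\|a\|_2^2/\rho .
\]

We have $\E m_i^2=(Y^\top\Sigma)_{ii}^2/\Sigma_{ii}$ if $\Sigma_{ii}>0$, and $m_i=0$ otherwise. In the latter case the $i$-th column of $\Sigma$ vanishes, and replacing $\Sigma$ by $\Sigma+\eta I$ gives $\E m_i^2=\eta Y_{ii}^2$. The strict inequality therefore survives this replacement for small $\eta>0$. So we may assume $\Sigma\succ0$. Define $\omega>0$ by requiring that the gap $\|a\|_2/\sqrt\rho-\|m\|_2$ equal $3\omega$.

Suppose each $g_i$ is replaced by a function $\hat g_i$ of $g_i$, and let $\hat a,\hat m$ be the resulting vectors. Then
\[
\hat m_i=\E[m_i\,|\,\hat g_i]+\E[\hat a_i-a_i\,|\,\hat g_i].
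\]
Hence $\|\hat m\|_2\leq\|m\|_2+\|\hat a-a\|_2$, and the gap decreases by at most $2\|Y\|\,\|\hat g-g\|_2$.

Apply this with $\hat g_i=c\tanh(g_i/c)$, where $c$ is so large that the gap remains at least $2\omega$. The entries are now bounded by $c$ and have no atoms. Put $b:=c\sqrt n\,\|Y\|$. Given $\epsilon$, round each entry toward zero on a sufficiently fine grid. The vector then takes finitely many values, the gap exceeds $\omega$, and all atoms of the entries have probability below $\epsilon$. On this finite support, the gap and the atoms depend continuously on the probabilities, which can therefore be made rational.

\emph{Proof of Lemma \ref{lem:mono}.}
Let $\vartheta$ be the largest of the $2L$ numbers
\[
\frac{|r_1+\dots+r_j|}{\sqrt j},\quad\frac{|r_{L-j+1}+\dots+r_L|}{\sqrt j},\quad 1\leq j\leq L .
\]
Each has fourth moment at most $3c^4$. Hence $\E\vartheta^2\leq(\E\vartheta^4)^{1/2}\leq c^2\sqrt{6L}$.

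If $p_1\geq\dots\geq p_L\geq p_{L+1}=0$, summation by parts gives
\begin{align*}
\Big|\sum_jp_jr_j\Big|&\leq\vartheta\sum_j(p_j-p_{j+1})\sqrt j\\
&=\vartheta\sum_jp_j\big(\sqrt j-\sqrt{j-1}\big)\\
&\leq\vartheta\|p\|\sqrt{1+\log L},
\end{align*}
since $(\sqrt j-\sqrt{j-1})^2\leq1/j$. Apply this to the negative part of a nondecreasing $y$, and to its positive part in reverse order. We obtain $\mu(r)^2\leq2(1+\log L)\vartheta^2$. The claim follows from $2\sqrt6<5$.

\end{document}
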